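# Lossy Distributed Source Coding of Connected Soft Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Soft Random Geometric Graph (SRGG) above the connectivity threshold is compressed by $L$ encoders, each seeing the neighbourhoods of $n/L$ nodes. For a continuous, non-increasing connection function with finite first moment, we find the rate-distortion region for fixed $L$ under per-edge distortion measures. We also show that the centralised total rate is achievable whenever $L$ is of smaller order than the mean degree.

This threshold is sharp for regular connection functions, under Hamming distortion or a subgraph criterion that forbids false links. At every non-trivial distortion level, every code loses rate at least $c(1+\lambda)^{-3/2}$, where $\lambda$ is proportional to the mean degree divided by $L$. For the subgraph criterion and smooth regular connection functions bounded away from one, the exponent $3/2$ is exact. It is attained by a code in which the encoders at both ends of a link help to describe it.

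## I. Introduction

A controller in a wireless network seldom needs an exact list of the links, and it has to learn them from reports sent by many locations. It is therefore natural to ask how many bits an approximate description costs, and whether the cost depends on how finely the reporting is divided. We study these questions for the *Soft Random Geometric Graph* (SRGG) [2], in which the probability of a link is a function of its length.

Baker and Dettmann [1] introduced distributed compression of the SRGG and found the lossless rate region for a fixed number of encoders. They left open both lossy compression and the case of a growing number of encoders. With a single encoder, lossy compression has been studied for the SRGG in [3], [4], and for the stochastic block model in [5], where the answer is given by reverse water-filling. Lossless distributed compression of other random graphs is treated in [6]. Exact reconstruction from one message per node is treated in [7], [8].

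The lossy problem has a feature that the lossless one lacks. An optimal quantiser treats a pair of nodes according to the distance between them, and ignores distant pairs altogether. An encoder is not told these distances and must infer them from its part of the graph. When that part is small, the geometry acts as side information that only the decoder has. For a single encoder, this is known to cause a rate loss [9]. Here, however, each link is seen by two encoders, and the encoders jointly see enough to learn the geometry, so the classical converse does not apply.

Under the assumptions of Section II, we prove the following.

1. The complete rate-distortion region for a fixed number of encoders.
2. A threshold. For regular connection functions, and Hamming or subgraph distortion at a non-trivial level, there is no rate loss if and only if the number of encoders is of smaller order than the mean degree.
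3. The exact exponent of the loss, for subgraph distortion and smooth regular connection functions bounded away from one.
4. An unbounded ratio between the distributed and centralised rates, for one encoder per node, Hamming distortion, and regular connection functions that cross $1/2$.

Several tools are borrowed. The random codes use the exponential clocks of Li and Anantharam [10]. Letting two encoders quantise a shared component identically follows Wagner, Kelly and Altuğ [11]. The $O(n\log n)$ cost of discretised positions is exploited in [1], and distances are estimated from short paths in [12], among others. We also use Hoeffding's decomposition [13], debiasing with sample splitting [14], and Shearer-type entropy inequalities [15]. The Efron-Stein, Rosenthal, Hoeffding and Bernstein inequalities are used in their standard forms [16].

Section II sets up the problem, Section III states the results, Section IV proves them, and Section V lists what remains open.

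## II. Model and Problem Formulation

### A. Soft Random Geometric Graphs

**Definition 1 (SRGG).** Let $\mathcal K\subset\mathbb R^d$ be compact, with unit volume and a boundary of measure zero. Let $Z=(Z_1,\dots,Z_n)$ be independent uniform points of $\mathcal K$, and put $\zeta_i=Z_i/s$, where $s=s(n)$ is the sparsity. For a pair $e=\{i,j\}$ write $u_e=|\zeta_i-\zeta_j|$ and $p_e=p(u_e)$, where $p:[0,\infty)\to[0,1]$ is the connection function. Given $Z$, the edge indicators $X_e$ of the graph $G_n$ are independent Bernoulli$(p_e)$ variables.

As in [1], we take $s\to0$ and $ns^d/\log n\to\infty$. We regard functions of the distance as radial functions on $\mathbb R^d$, and take integrals and convolutions over $\mathbb R^d$. The mean degree is then asymptotic to $ns^d\int p$. We write $N=\binom n2s^d$. Logarithms are to base 2, and $h_2$ is the binary entropy function.

The first assumption below is in force throughout. The second is used only where stated.

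**Assumption 1.** The function $p$ is continuous, non-increasing and not identically zero, and $\int(1+|u|)p(u)\,du<\infty$.

**Assumption 2 (Regularity).** On $(0,\infty)$, $p$ is continuously differentiable with $p'<0$, and
$$J:=\int\frac{(p')^2}{p(1-p)}<\infty .$$

Rayleigh fading, $p(r)=\exp(-r^\alpha)$ with $\alpha>0$, satisfies both assumptions when $d\ge2$. Assumption 1 implies that $h^*:=\int h_2(p)$ is finite.

### B. Distortion and Rate

The nodes are divided into blocks $V_l=\{i:(l-1)n/L<i\le ln/L\}$. Encoder $l$ sees $X_e$ for every pair $e$ meeting $V_l$, and sends a message $M_l\in\mathcal M_l$. From $M=(M_1,\dots,M_L)$ the decoder produces a symbol $Y_e$ for each pair, in a finite alphabet $\mathcal Y\supseteq\{0,1\}$.

**Definition 2 (Distortion Criteria).** Let $\rho:\{0,1\}\times\mathcal Y\to[0,\infty)$ satisfy $\rho(0,0)=\rho(1,1)=0$. A sequence of codes has distortion at most $\Delta$ if
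$$\limsup_{n\to\infty} N^{-1}\,\mathbb E\sum_e\rho(X_e,Y_e)\le\Delta .$$
The *Hamming* criterion has $\mathcal Y=\{0,1\}$ and $\rho(x,y)=\mathbb 1(x\ne y)$.

We also allow the *subgraph* criterion. Here $\mathcal Y=\{0,1\}$, the distortion counts missed links, and the expected number of false links must be $o(N)$. In single-letter formulae this means $\rho(1,0)=1$ and $\rho(0,1)=\infty$.

For fixed $L$, the tuple $(R_1,\dots,R_L,\Delta)$ is *achievable* if there are codes of distortion at most $\Delta$ with
$$\limsup_{n\to\infty}\frac{L\log|\mathcal M_l|}{n(n-1)s^d}\le R_l\quad\text{for each }l.$$
This is the normalisation of [1]. For any sequence $L=L(n)$, the *total rate* is $\limsup N^{-1}\sum_l\log|\mathcal M_l|$. We write $R^*(\Delta)$ for its infimum over codes of distortion at most $\Delta$.

For $X\sim\text{Bernoulli}(q)$, define
$$\phi_\beta(q)=\min_{P_{Y|X}}\{I(X;Y)+\beta\,\mathbb E\rho(X,Y)\},\qquad R(\Delta)=\sup_{\beta>0}\Big\{\int\phi_\beta(p)-\beta\Delta\Big\}.$$
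The case $L=1$ of Theorem 1 shows that $R$ is the centralised rate-distortion function. For the two named criteria, the minimising channel is described by a water level $\theta=\theta(\beta)$.

| Criterion | $\theta$ | Distortion | Information |
|---|---|---|---|
| Hamming | $(1+2^\beta)^{-1}$ | $\min\{q,1-q,\theta\}$ | $(h_2(q)-h_2(\theta))_+$ |
| Subgraph | $2^{-\beta}$ | $\min\{q,\frac{\theta(1-q)}{1-\theta}\}$ | $h_2(q)-\frac{1-q}{1-\theta}h_2(\theta)$ if $q>\theta$, otherwise $0$ |

Let $\Delta_{\max}$ be $\int\min\{p,1-p\}$ for Hamming distortion and $\int p$ for subgraph distortion. Under Assumption 2, each $\Delta\in(0,\Delta_{\max})$ is the integrated distortion for some $\beta$ with $\theta<p(0)$. For this $\beta$,
$$R(\Delta)+\beta\Delta=\int\phi_\beta(p).\tag{1}$$

## III. Main Results

**Theorem 1 (Rate-Distortion Region).** *Fix $L$ and any criterion of Definition 2. Then $(R_1,\dots,R_L,\Delta)$ is achievable if and only if there are numbers $\Delta_{kl}=\Delta_{lk}\ge0$ with $L^{-2}\sum_{k,l}\Delta_{kl}\le\Delta$ and*
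$$\sum_{l\in\Lambda}R_l\ge\frac1{2L}\sum_{k,l\in\Lambda}R(\Delta_{kl})\quad\text{for every }\Lambda\subseteq[L].\tag{2}$$

For Hamming distortion $R(0)=h^*$, so $\Delta=0$ gives the inequalities of [1].

Now let $L$ depend on $n$, and suppose that
$$\lambda:=\lim_{n\to\infty}ns^d/L\in[0,\infty]$$
exists. A typical node has $\lambda\int p$ neighbours in each block, on average.

**Theorem 2 (Threshold for Rate Loss).**

1. *If $\lambda=\infty$, then $R^*(\Delta)=R(\Delta)$ for every criterion and every $\Delta\ge0$.*
2. *Let Assumption 2 hold, let the criterion be Hamming or subgraph, and let $0<\Delta<\Delta_{\max}$. There is a constant $c>0$, independent of $\lambda$, such that whenever $\lambda<\infty$,*
$$R^*(\Delta)\ge R(\Delta)+c\,(1+\lambda)^{-3/2}.$$

**Theorem 3 (Exponent of the Loss).** *Let Assumption 2 hold, let $p(0)<1$, and let $u\mapsto p(|u|)$ have bounded derivatives of all orders on $\mathbb R^d$. Take the subgraph criterion and $0<\Delta<\Delta_{\max}$. For every $\epsilon>0$ and all sufficiently large finite $\lambda$,*
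$$c\,\lambda^{-3/2}\le R^*(\Delta)-R(\Delta)\le\lambda^{-3/2+\epsilon}.$$

An example is $p(r)=p_0e^{-r^2}$ with $0<p_0<1$.

**Theorem 4 (One Encoder per Node).** *Let Assumption 2 hold, let $p(0)>1/2$, and take Hamming distortion with $L=n$. There are constants $c,C>0$ such that, for all sufficiently small $\delta>0$,*
$$R(\Delta_{\max}-\delta)\le C\delta^{3/2},\qquad R^*(\Delta_{\max}-\delta)\ge c\,\delta^{5/4}.$$
*In particular, $R^*/R$ is unbounded.*

**Remark 1.** The lower bounds apply to all codes. Their proofs remain valid if the decoder knows every position and each encoder knows the positions of its own nodes.

## IV. Proofs

Constants $c,C$ may change from line to line and do not depend on $n$ or $\lambda$. Constants $C_\lambda$ may depend on $\lambda$. The symbol $o(\cdot)$ refers to $n\to\infty$. We often use that $\mathbb E\,g(u_e)=s^d(\int g+o(1))$ for integrable $g$.

### A. Theorem 1

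*1) Converse.* Under the subgraph criterion, let $\bar M$ consist of $M$ and the list of false links, and delete those links from the output. The list has expected size $o(N)$. It lies within the set of reported links, which is determined by $M$ and has expected size $O(N)$. Concavity of entropy therefore gives $H(\bar M|M)=o(N)$. Under the other criteria, put $\bar M=M$.

Reveal $Z$, and then the $X_e$ one at a time, choosing each pair as a function of what has been revealed. Conditional on the values revealed before $e$, let $I_e$ be the mutual information between $X_e$ and $\bar M$, and let $D_e$ be the expected distortion at $e$. Since $X_e$ is conditionally Bernoulli$(p_e)$,
$$I_e+\beta D_e\ge\phi_\beta(p_e)\quad\text{for all }\beta>0.\tag{3}$$
By the chain rule, the expected sum of $I_e$ over a final segment of the order equals the entropy of $\bar M$ given everything revealed before that segment.

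Pass to a subsequence along which the mean distortion per pair between $V_k$ and $V_l$, divided by $s^d$, converges to some $\Delta_{kl}$. Then $L^{-2}\sum\Delta_{kl}\le\Delta$. Reveal the pairs inside $\bigcup_{l\in\Lambda}V_l$ last. The earlier pairs determine every $M_l$ with $l\notin\Lambda$. Applying (3), with a separate $\beta$ for each $\{k,l\}$, gives
$$\sum_{l\in\Lambda}\log|\mathcal M_l|\ge\frac N{L^2}\sum_{k,l\in\Lambda}R(\Delta_{kl})-o(N),$$
which is (2). Summing (3) over all pairs also gives $R^*\ge R$ for every sequence $L(n)$.

*2) A coding lemma.* Fix a finite $\lambda\ge1$. Divide all but $o(n)$ nodes into groups of equal size $b$, with $bs^d\to\lambda$ and each group inside one block. A *unit* is a pair $(V,V')$ of groups. Put $m=b^2s^d$, so that there are $P\sim N/m$ units. Pairs of nodes that lie in no set $V\times V'$ are reproduced as $0$, at total distortion $o(N)$.

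A *scheme* describes a unit by at most three layers $U_1,U_2,U_3$ with finite alphabets. Layer $k$ is drawn from a distribution $W_k$ that one of the two encoders can compute from its data and the earlier layers it knows. The scheme also specifies reference distributions $Q_k(\cdot\,|\,U_{<k},z)$, where $z$ denotes $(\zeta_i)$ rounded to the grid $n^{-1}\mathbb Z^d$. Both may depend on public randomness. We call $\log(W_k/Q_k)$, evaluated at $U_k$, the *density* of layer $k$.

**Lemma 1.** *Suppose that the density of layer $k$ is at most $r_km$ with probability tending to one. For every $\gamma>0$ there is a random code with the following properties.*

- *The layers have the prescribed law, and layer $k$ uses at most $(r_k+2\gamma)m+1$ bits per unit.*
- *With probability tending to one, the decoder recovers all layers in all but $o(P)$ units.*
- *If $W_1$ depends only on $X_{V\times V'}$, then both encoders know $U_1$.*

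*Different units may use different schemes from a finite list.*

*Proof.* For each unit and layer, take independent standard exponential variables $\omega(y,a)$, indexed by the words $y$ and by $A_k=\lceil2^{(r_k+2\gamma)m}\rceil$ labels $a$. The encoder finds the minimiser $(U_k,a)$ of $\omega(y,a)/W_k(y)$ and sends $a$. Then $U_k$ has law $W_k$, and anyone who knows $W_k$ finds the same word. Moreover, $\omega(U_k,a)=W_k(U_k)\xi/A_k$ with $\xi$ standard exponential.

Say that a candidate $z'$ for the positions *accepts* $y$ if
$$\omega(y,a)\le2^{-\gamma m}Q_k(y\,|\,\text{earlier layers},z').$$
The true $z$ accepts the true layers with probability tending to one.

Given the minimiser and the minimum, memorylessness shows that the other variables $\omega(y,a)$ dominate standard exponentials. So a fixed $z'$ accepts a false word, following correct earlier layers, with probability at most $3\cdot2^{-\gamma m}$ per unit. Given the source and the other public randomness, these events are independent across units. There are $2^{O(n\log n)}$ candidates. Hence the probability that some candidate does this in $\epsilon P$ or more units is at most
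$$2^{O(n\log n)}\,2^P\,(3\cdot2^{-\gamma m})^{\epsilon P}.$$
This tends to zero because $m\to\infty$ and $Pm\sim N\gg n\log n$.

The decoder looks for a candidate that accepts a full tuple of layers in at least $(1-\epsilon)P$ units, and outputs those tuples. With probability tending to one it succeeds, and at most $2\epsilon P$ units are wrong or missing. Finally, let $\epsilon\to0$ slowly. ∎

To check the hypothesis we need concentration. Fix $K_0$, and let $G^+$ join two nodes of $V\cup V'$ if they are adjacent in $G_n$ or have $u_e\le K_0$. Call a pair *local* if its ends are within 81 steps in $G^+$.

Let $S_k(v)$ count the nodes within $k$ steps of $v$, and let $\varrho_k(v)$ be their greatest distance from $\zeta_v$. Any $q$ of these nodes are joined to $v$ by a tree with at most $kq$ edges. Integrating out the leaves one at a time shows that a tree with $t$ edges has at most $(C\lambda)^t$ copies rooted at $v$, in expectation. One more path and the first moment of $p$ account for a factor $\varrho_k$, so
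$$\mathbb E\big[S_k(v)^q(1+\varrho_k(v))\big]\le C_{k,q}\,\lambda^{k(q+1)}.\tag{4}$$
Put $w(u)=(1+|u|)^{-d-1}$.

**Lemma 2.** *Give the pairs i.i.d. auxiliary random variables. Let $a_e=a(u_e)+a'_e$, where $|a|\le C_\lambda w$. Suppose that $a'_e$ vanishes unless $e$ is local, and depends only on the data within a bounded number of steps of $e$. Suppose also that $|a'_e|\le C_\lambda\log(2+u_e)+\xi_e$, where $\xi_e$ is an auxiliary variable with finite variance. Then the mean and variance of $\sum_{e\in V\times V'}a_e$ are at most $C_\lambda m$ in absolute value.*

*Proof.* Generate each $X_e$ from a uniform variable, and attach the variables of each pair to one of its ends. Resampling everything attached to a node $v$, including its position, changes $a'_e$ only within a bounded number of steps of $v$ in the old or the new graph. It changes $a(u_e)$ only when $v\in e$. By (4), the total change has second moment at most $C_\lambda$. The Efron-Stein inequality bounds the variance by $C_\lambda b$. The bound on the mean also follows from (4). ∎

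In our schemes, Lemma 2 applies to the number of edges in a unit and to the number of non-zero output symbols. The decoder outputs zeros on any unit that is missing or has more than $C_\lambda m$ non-zero symbols. For large $C_\lambda$, this rule affects a correct unit with probability $o(1)$. By Cauchy-Schwarz, decoding errors then add $o(N)$ to the expected distortion and to the expected number of false links.

We obtain a deterministic code by fixing the best value of the randomness. Under the subgraph criterion, we minimise the expected number of missed links plus a slowly growing multiple of the expected number of false links.

*3) Achievability.* Fix $\beta$ and a small $\epsilon>0$. Choose $K$ with $(p*p)(K)>0$, and channels $W_r(y|x)$ that are continuous in $r$ and output $0$ for $r\ge K$, such that
$$\int\big[I+\beta\,\mathbb E\rho\big](p(u),W_{|u|})\,du\le\int\phi_\beta(p)+\epsilon .$$
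Such channels are obtained by truncating, and interpolating linearly between optimal channels on a fine grid.

The function $p*p$ is continuous, and strictly decreasing where it is positive. This follows by writing $p$ as a mixture of indicators of balls. For $e\in V\times V'$, let $C_e$ be the number of common neighbours of its ends in $V$, and put
$$\hat r_e=\inf\{r:(p*p)(r)\le C_e/\lambda\}.$$
The encoder of $V$ can compute $\hat r_e$. We use a single layer, with conditionally independent symbols $Y_e\sim W_{\hat r_e}(\cdot|X_e)$.

The reference is a product over the pairs. At distance $u$, its factor $Q_u$ is the output law of $W_u$ on input Bernoulli$(p(u))$, mixed with the uniform law with weight $\epsilon w(u)$. By continuity, rounding the positions changes the density by $o(m)$. By Lemma 2, the density is within $o(m)$ of its mean with probability tending to one.

Given the positions of the ends of $e$, the count $C_e$ is independent of $X_e$. Away from the boundary it is asymptotically Poisson with mean $\lambda(p*p)(u_e)$. So $W_{\hat r_e}\to W_{u_e}$ in probability, as $n\to\infty$ and then $\lambda\to\infty$. Markov's inequality gives
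$$\mathbb P(\hat r_e<K\mid u_e=u)\le C(p*p)(u).$$
The expected density and distortion at distance $u$ are therefore bounded by a constant multiple of the integrable function $(p*p)(u)\log(2+u)+w(u)+p(u)$. By dominated convergence, the rate $r$ and distortion $\Delta'$ of a unit, normalised by $m$, have limits satisfying
$$r+\beta\Delta'\le\int\phi_\beta(p)+C\epsilon .$$

We may time-share between units. Since $\beta$ and $\epsilon$ are arbitrary, the separating hyperplane theorem shows that every point $(R(\Delta'),\Delta')$ can be approached by taking $\lambda$ large. Either encoder of a unit can play the role of $V$.

Use distortion $\Delta_{kl}$ on the units between $V_k$ and $V_l$. In the normalisation of $R_l$, they require rate $R(\Delta_{kl})/L$ if $k\ne l$, and $R(\Delta_{ll})/(2L)$ if $k=l$. This rate may be split arbitrarily between encoders $k$ and $l$. By the max-flow min-cut theorem, (2) is exactly the condition for a split within the budgets $R_l$. Letting $\lambda\to\infty$ slowly completes the proof. ∎

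### B. Theorem 2

If $ns^d/L\to\infty$, the blocks can be divided into groups of any fixed density, leaving $o(n)$ nodes over. The construction above then gives part 1.

For part 2, take $\beta$ and $\theta$ as in (1), and let $p(r_0)=\theta$. An optimal code must describe pairs slightly shorter than $r_0$ and ignore pairs slightly longer. We show that information about the first kind forces information about the second.

**Lemma 3.** *Let $M=(M_l)$ be a function of independent variables $X_e$, each of which is an argument of at most two of the $M_l$. Put $g_M(S)=H(M|X_{S^c})$. Then:*

1. *$g_M$ is increasing and subadditive;*
2. *if an independent random set $S'\subseteq S$ contains each element with probability $c$, then $\mathbb E\,g_M(S')\ge c\,g_M(S)$;*
3. *$g_M\le\sum_lg_{M_l}\le2g_M$.*

*Proof.* Monotonicity and the first inequality in 3 are standard properties of entropy. Fix an order, and write
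$$g_M(S)=\sum_{e\in S}I(X_e;M\,|\,X_{S^c},X_{<e}).$$
By independence, conditioning on further variables can only increase each term. So for $S'\subseteq S$, $g_M(S')$ is at least the sum of these terms over $e\in S'$. This gives subadditivity and 2. In the same expansion of $g_{M_l}(S)$, the term at $e$ is at most the corresponding term for $M$, and is zero for all but two values of $l$. This gives 3. ∎

Put $\sigma=c_0(1+\lambda)^{-1/2}$, with $c_0$ a small constant. Among the pairs with ends in different blocks, let
$$A=\{e:r_0-2\sigma\le u_e\le r_0-\sigma\},\qquad A'=\{e:u_e\ge r_0+\sigma\}.$$
Since $L\to\infty$, we have $\mathbb E|A|\ge c\sigma N$. Let $\mathcal G$ be generated by $Z$ and $X_{A^c}$.

**Lemma 4.** *For large $n$ there is a $\mathcal G$-measurable set $S\subseteq A$ with $\mathbb E|S|\ge c\sigma N$ such that every code satisfies*
$$H(M\,|\,\mathcal G,X_{A\setminus S})\le C\,H(M\,|\,Z,X_{(A')^c}).$$

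*Proof.* Consider the $2d$ vectors $v$ of length $4\sqrt d\,\sigma$ along the coordinate axes. If $\{i,j\}\in A$, then shifting $\zeta_j$ by at least one of them moves the pair into $A'$.

For $j\notin V_l$, call $x_j=(X_{ij})_{i\in V_l}$ the *column* $(l,j)$. The column is *good* if at most $1/\sigma$ of its pairs lie in $A$ and, for every $v$:

- $\zeta_j+v\in\mathcal K/s$;
- the entries of the column outside $A$ are at least half as likely under $\zeta_j+v$ as under $\zeta_j$.

Goodness is $\mathcal G$-measurable. Each entry in $A$ changes the likelihood ratio by a factor of at least $1-C\sigma$. Hence there is a constant $c_1\in(0,1)$ such that, given the positions in $V_l$, every good column satisfies
$$\mathbb P(x_j\,|\,\zeta_j+v)\ge c_1\,\mathbb P(x_j\,|\,\zeta_j).\tag{5}$$

Condition on the positions of a pair $\{i,j\}\in A$, with $i\in V_l$, away from the boundary. The expected number of other pairs of the column in $A$ is at most $C(1+\lambda)\sigma$. Let $\mathcal L$ be the likelihood ratio of the entries outside $A$. Subadditivity of the squared Hellinger distance gives
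$$\mathbb E(1-\sqrt{\mathcal L})^2\le(\lambda+o(1))\,J|v|^2/4.$$
By Markov's inequality, the column is bad with probability at most $C(1+\lambda)\sigma^2$. This is at most $1/4$ if $c_0$ is small. Each pair of $A$ lies in two columns. Let $S$ consist of the pairs for which both are good. Then $\mathbb E|S|\ge c\sigma N$.

Fix $l$ and $v$. Let $A_{l,v}$ be the set of pairs in $A$ that lie in a good column $(l,j)$ and move into $A'$ when $\zeta_j$ is shifted by $v$. Condition on the positions and internal edges of $V_l$, so that the $(\zeta_j,x_j)$ with $j\notin V_l$ are i.i.d.

For each such $j$, toss a coin with heads probability $c_1$. If it lands heads and the column is good, put $\zeta'_j=\zeta_j+v$. By (5), the resulting sub-probability law of $(\zeta'_j,x_j)$ is dominated by the law of $(\zeta_j,x_j)$. In all other cases, draw $\zeta'_j$ from the difference of these two laws, conditioned on $x_j$. Then $(\zeta'_j,x_j)$ has the same law as $(\zeta_j,x_j)$.

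Let $S'$ consist of the pairs of $A_{l,v}$ whose coin landed heads. From $\mathcal G$, the coins, $X_{A\setminus S'}$ and independent randomness, we can generate every $\zeta'_j$. We can also read off every entry of $x_j$ that lies outside $A'$ for the new positions. Indeed, in a shifted column the unknown entries have moved into $A'$, and in any other column no entry is unknown. Given the positions, pairs that encoder $l$ does not see are independent of its data. Hence, by Lemma 3(2),
$$H(M_l|Z,X_{(A')^c})\ge H(M_l|\mathcal G,\text{coins},X_{A\setminus S'})\ge c_1H(M_l|\mathcal G,X_{A\setminus A_{l,v}}).$$

Every pair of $S$ seen by encoder $l$ lies in some $A_{l,v}$. So Lemma 3(1) gives
$$H(M_l|\mathcal G,X_{A\setminus S})\le\frac{2d}{c_1}\,H(M_l|Z,X_{(A')^c}).$$
Sum over $l$ and apply Lemma 3(3) to each side. ∎

Now take codes with total rate $r$ and distortion at most $\Delta$. By (1),
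$$\mathcal E:=H(\bar M|Z)+\beta\,\mathbb E\sum_e\rho(X_e,Y_e)-\mathbb E\sum_e\phi_\beta(p_e)\le(r-R(\Delta)+o(1))N.$$
For every order of revelation, $\mathcal E$ is the expected total slack in (3). Since $p'(r_0)<0$, we can choose $\gamma=c_2\sigma$, with $c_2$ a small constant, so that
$$\theta\Big(\frac\beta{1-\gamma}\Big)\ge p(r_0+\sigma),\qquad\theta\Big(\frac\beta{1+\gamma}\Big)\le p(r_0-\sigma)-c\sigma .$$

First reveal $A'$ last. For $e\in A'$, (3) with multiplier $\beta/(1-\gamma)$ gives $(1-\gamma)I_e+\beta D_e\ge\beta p_e=\phi_\beta(p_e)$. Hence
$$\mathcal E\ge\gamma\,H(M|Z,X_{(A')^c}).\tag{6}$$

Next reveal $A^c$, then $A\setminus S$, then $S$. For $e\in S$, the optimal channel for the multiplier $\beta/(1+\gamma)$ has information at least $c\sigma$, by the table in Section II. So (3) gives $(1+\gamma)I_e+\beta D_e\ge\phi_\beta(p_e)+c\gamma\sigma$, and
$$\mathcal E+\gamma\,H(\bar M|\mathcal G,X_{A\setminus S})\ge c\gamma\sigma\,\mathbb E|S|\ge c\sigma^3N.$$
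By Lemma 4 and (6), the left side is at most $C\mathcal E+o(N)$. Thus $r-R(\Delta)\ge c\sigma^3$. ∎

### C. Theorem 3

The lower bound is Theorem 2. For the upper bound, take the blocks as the groups, dropping one node where necessary. Put $\sigma=\lambda^{-1/2}$, and take $\beta$ and $\theta$ as in (1).

The optimal channel withholds a link that has $p_e>\theta$ with probability $\exp(-\ell(p_e))$, where
$$\ell(q)=\ln\frac{q(1-\theta)}{(1-q)\theta}.$$
Each encoder will estimate $\ell(p_e)$ only to within about $\sigma$. If the two encoders withhold the link independently, however, their exponents add. We arrange for their errors to cancel to first order.

*1) Path counts.* Call a set of local pairs *exceptional* if its expected size is at most $(C_q\lambda^{-q}+o(1))m$ for every $q$. Write $a_e\prec\epsilon$ if, for every $\tau>0$, the local pairs with $|a_e|>\lambda^\tau\epsilon$ form an exceptional set.

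By (4) and Cauchy-Schwarz, the local pairs within a bounded number of steps of an exceptional set are again exceptional. When estimating a quantity at $e$, we may therefore assume that earlier bounds hold at all nearby pairs. For the same reason, an exceptional set contributes $O(\lambda^{-q})m$ to the mean of any sum whose terms are $O(\log\lambda+\log(2+u_e))$.

For weights $H$ on $V\times V'$, a radial kernel $g$, and $e=(i,j)\in V\times V'$, define
$$T_e(H)=\frac1{\lambda^2}\sum_{a,a'}H_{ia'}H_{aa'}H_{aj},$$
$$T^1_e(H)=\frac1\lambda\sum_a(g*g)(\zeta_i-\zeta_a)H_{aj},\qquad T^2_e(H)=\frac1\lambda\sum_{a'}H_{ia'}\,(g*g)(\zeta_{a'}-\zeta_j),$$
where $a\in V\setminus\{i\}$ and $a'\in V'\setminus\{j\}$. The statistics $T^1$ and $T^2$ are the two projections in Hoeffding's decomposition of $T$. The first involves only distances within $V$, and the second only distances within $V'$. Write $g_3=g*g*g$.

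**Lemma 5.** *Let the $H_e$ be independent given the positions, with a law depending only on $u_e$. Suppose that $|H_e|\le B$ with $1\le B\le\sqrt\lambda$, that $H_e$ has conditional mean $g(u_e)$, and that $|H_e|$ has conditional mean at most $Cp(u_e)$. Then*
$$T^k_e-g_3(u_e)\prec\sqrt{B/\lambda}\quad(k=1,2),\qquad T^1_e+T^2_e-T_e-g_3(u_e)\prec B^{3/2}/\lambda .$$

*Proof.* Condition on $\zeta_i$ and $\zeta_j$, both at distance at least $s^{-1/2}$ from the boundary of $\mathcal K/s$. This excludes $o(m)$ local pairs in expectation. For bounded $\psi$ and even $q$, the inequalities of Rosenthal and Jensen give
$$\mathbb E\Big|\frac1\lambda\sum_aH_{aj}\psi(\zeta_a)-\int g(x-\zeta_j)\psi(x)\,dx\Big|^q\le C_q\Big(\frac B\lambda\Big)^{q/2}\!\int p(x-\zeta_j)|\psi(x)|^q\,dx+o(1)\|\psi\|_\infty^q.\tag{7}$$
The same holds for sums over $V'$. So $T^k_e-g_3(u_e)$ has $L^q$ norm $O(\sqrt{B/\lambda})$.

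Let $\bar T_e$ be $T_e$ with $H_{aa'}$ replaced by $g(\zeta_a-\zeta_{a'})$. Given the positions and the outer factors, $T_e-\bar T_e$ is a sum of independent centred terms of size at most $2B^3/\lambda^2$. Its conditional variance is at most
$$CB\lambda^{-4}\sum_{a'}H_{ia'}^2\sum_aH_{aj}^2.$$
By Rosenthal's inequality, its $L^q$ norm is $O(B^{3/2}/\lambda)$.

Next, $\bar T_e-T^1_e-T^2_e+g_3(u_e)$ is the difference on the left of (7), with
$$\psi(x)=\frac1\lambda\sum_{a'}H_{ia'}\,g(x-\zeta_{a'})-(g*g)(x-\zeta_i).$$
This function is independent of the variables $(\zeta_a,H_{aj})$. Applying (7) twice bounds the $L^q$ norm by $O(B/\lambda)$.

Markov's inequality now gives failure probabilities smaller than any power of $\lambda$, uniformly in $u_e$. We integrate these over $u_e\le\lambda^{q'}$. By (4), the local pairs with $u_e>\lambda^{q'}$ number $O(\lambda^{C-q'})m$ in expectation, and $q'$ is arbitrary. ∎

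Choose levels $0<\theta_0<\theta<\theta_1<\theta_2<p(0)$. Put $F(q)=\exp(-1/(q-\theta_2))$ for $q>\theta_2$, put $F(q)=0$ otherwise, and let $f=F\circ p$. Take the levels so close to $\theta$ that $f_3>0$ on $\{p\ge\theta_0\}$. Choose $K_0$ with $p(K_0)<\theta_0$.

For $g\in\{p,f\}$, the function $g_3$ is smooth and radial. Pairing each point of a convolution integral with its mirror image shows that the radial derivative is negative wherever $g_3>0$, except at the origin. There the Laplacian is $-\int\nabla g\cdot\nabla(g*g)<0$. A smooth radial function is a smooth function of $|u|^2$ [17], so $p$ is a smooth function of $g_3$ on $\{g_3>0\}$.

After a cut-off, we obtain a smooth $\Psi_g:\mathbb R\to[0,1)$ with bounded derivatives, bounded away from one and vanishing near zero. It satisfies $\Psi_g(g_3)=p$ where $p\ge\theta_0$, and $\Psi_g(g_3)\le\theta_0$ elsewhere. We say that an estimate $\hat p$ has *accuracy* $\epsilon$ if
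$$\max\{\hat p_e,\theta_0\}-\max\{p_e,\theta_0\}\prec\epsilon .$$

*2) The common layer.* The first layer supplies distance estimates that both encoders and the decoder can compute. Give each pair an independent, uniform, public colour in $\mathbb Z_4$. Let $\chi^\kappa_e$ equal $4$ if $e$ has colour $\kappa$, and $0$ otherwise. The layer has two parts, and both depend only on $X_{V\times V'}$.

- *Marks.* For each $\kappa$, put $p^{\kappa,0}_e=\Psi_p(T_e(\chi^\kappa X))$. For every pair $e$, draw a Bernoulli mark $\mu^\kappa_e$ with mean $\sigma F(p^{\kappa,0}_e)$. Put $p^{\kappa,1}_e=\Psi_f(T_e(\mu^\kappa/\sigma))$.
- *Pilots.* A pair of colour $\kappa$ is a *pilot* if $p^{\kappa+1,1}_e>\theta_1$. Let the $\varepsilon_e$ be independent Bernoulli$(a_0)$ coins, where $a_0>0$ is fixed with $-\ln(1-a_0)<\ell(\theta_1)/2$. Put $Y^0_e=X_e\varepsilon_e$ on pilots, and $Y^0_e=0$ elsewhere.

By Lemma 5, $p^{\kappa,0}$ has accuracy $\sigma$. So, outside an exceptional set, the marks lie between conditionally independent marks with means $\sigma F(p_e\pm\lambda^\tau\sigma)$, generated from the same uniform variables. The path count is monotone in the marks. Lemma 5 with $B=1/\sigma$ therefore shows that $p^{\kappa,1}$ has accuracy $\sqrt\sigma$.

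The pilots improve this accuracy. For an estimate $\hat p$, define
$$H^\kappa_e[\hat p]=\chi^\kappa_e\big(F(\hat p_e)+F'(\hat p_e)(Y^0_e/a_0-\hat p_e)\big).$$
We compare these weights with
$$H^*_e=\chi^\kappa_e\big(F(p_e)+F'(p_e)\eta_e\big),\qquad\eta_e=X_e\varepsilon_e/a_0-p_e .$$
The weights $H^*$ satisfy Lemma 5 with $g=f$ and $B$ constant. From now on, $T^1$ and $T^2$ use $g=f$. The *data of colour $\kappa$* are the $X_e$ and $\varepsilon_e$ on pairs of that colour, together with the randomness used to draw $\mu^\kappa$.

**Lemma 6.** *Let $\hat p$ vanish on non-local pairs and have accuracy $\epsilon\in[\sigma,\sqrt\sigma]$. Suppose that, given the positions and colours, $\hat p$ is independent of the data of colour $\kappa$. Then $T_e(H^\kappa[\hat p])-T_e(H^*)\prec\epsilon^2$, and the same holds for $T^1$ and $T^2$.*

*Proof.* Both weights vanish unless $e$ has colour $\kappa$ and $\max\{\hat p_e,p_e\}>\theta_2$. Outside an exceptional set, every such pair is a pilot with $u_e\le K_0$. Taylor's theorem then gives
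$$H^\kappa_e[\hat p]=H^*_e+\chi^\kappa_e\big(F'(\hat p_e)-F'(p_e)\big)\eta_e+r_e,\qquad r_e\prec\epsilon^2.$$
Substitute this into the path counts. Each node has $\prec\lambda$ nodes within distance $K_0$. So the terms that contain an $r_e$, or at least two first-order corrections, sum to $\prec\epsilon^2$.

Each remaining error term has one first-order correction, on a specified leg of the path. Condition on the positions, the colours, $\hat p$, and the $\eta_e$ on the other legs. The $\eta_e$ on the specified leg are then independent, bounded and centred. The squares of their coefficients sum to $\prec\epsilon^2/\lambda$. By Hoeffding's inequality, their contribution is $\prec\epsilon\sigma\le\epsilon^2$. ∎

By Lemmas 5 and 6, the estimate
$$p^{\kappa,2}_e=\Psi_f\big(T_e(H^\kappa[p^{\kappa+1,1}])\big)$$
has accuracy $\sigma$. It uses only the data of colours $\kappa$ and $\kappa+1$.

For a pair $e$ of colour $\kappa$, we now compute $T_e$, $T^1_e$ and $T^2_e$ from the weights $H^{\kappa+1}[p^{\kappa+2,2}]$. These use no data of colour $\kappa$. A second application of Lemmas 5 and 6 gives
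$$T_e-f_3(u_e)\prec\sigma,\qquad T^k_e-f_3(u_e)\prec\sigma,\qquad T^1_e+T^2_e-T_e-f_3(u_e)\prec\sigma^2.\tag{8}$$
We have composed four counts of paths of length three. All the estimates, and $T_e$, therefore vanish on pairs more than $3^4=81$ steps apart, as required.

*3) The private layers.* Put $\Phi=\ell\circ\Psi_f$, and fix $\nu\in\{\pm\sigma^{3/2}\}$. Let $t^0_e=-\ln(1-a_0)$ on pilots, and $t^0_e=0$ elsewhere. Call $e$ *active* if $\Psi_f(T_e)>(\theta_0+\theta)/2$. On active pairs, for $k=1,2$, let $t^k_e$ be
$$\tfrac12\big(\Phi(T_e)-t^0_e+\nu\big)+\Phi'(T_e)\,(T^k_e-T_e),$$
clipped to the interval $[\sigma^3,\ell(p(0))+1]$. On other pairs put $t^k_e=0$.

The encoders of $V$ and $V'$ produce the layers $Y^1$ and $Y^2$ respectively. They set $Y^k_e=X_e$ with probability $1-\exp(-t^k_e)$, and $Y^k_e=0$ otherwise. The decoder outputs $Y_e=\max\{Y^0_e,Y^1_e,Y^2_e\}$. A link is thus withheld with probability $\exp(-t_e)$, where $t_e=t^0_e+t^1_e+t^2_e$.

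In the absence of clipping, (8) and Taylor's theorem give
$$t_e-\nu-\ell(p_e)=\Phi(T_e)+\Phi'(T_e)(T^1_e+T^2_e-2T_e)-\Phi(f_3(u_e))\prec\sigma^2 .$$
Fix $\tau\in(0,1/8)$ and put $\epsilon=\lambda^\tau\sigma$. For large $\lambda$, outside an exceptional set, pilots and active pairs have $p_e>\theta_0$, and
$$t_e=\begin{cases}\ell(p_e)+\nu+O(\epsilon^2)&\text{if }p_e\ge\theta+\epsilon,\\ O(\epsilon)&\text{if }|p_e-\theta|<\epsilon,\\ O(\sigma^3)&\text{if }p_e\le\theta-\epsilon.\end{cases}\tag{9}$$
In the first case no clipping occurs, by the choice of $a_0$. In the other two cases the pair is not a pilot.

*4) The rate.* The reference makes the marks independent, with means $\sigma(f(u_e)+\sigma^2w(u_e))$. For $Y^0_e$, $Y^1_e$ and $Y^2_e$, it uses their successive conditional laws when the input is Bernoulli$(\max\{p_e,\theta_0\})$ and the exponents are $t^0_e,t^1_e,t^2_e$. These laws are functions of the positions and of earlier symbols. The corresponding terms of the densities are $O(\log\lambda)$. For fixed $\lambda$ they are Lipschitz in $p_e$, $t^1_e$ and $t^2_e$.

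The encoders do not know the distances within their own groups, which appear in $T^1$ and $T^2$. They do know how many common neighbours any two of their nodes have in the whole of $G_n$. Since $ns^d\gg\log n$, Bernstein's inequality shows that this number, divided by $ns^d$, is $(p*p)(\zeta_i-\zeta_a)+o(1)$. This holds uniformly away from the boundary, with probability tending to one.

As $f*f$ is a continuous function of $p*p$, each encoder obtains the coefficients it needs to within $o(1)$. Using these in place of the true values changes the $t^k_e$ by $o(m)$ in total. With the same coins, it changes $o(m)$ symbols, and changes the densities by $o(m)$. Rounding the positions in the references also changes the densities by $o(m)$. It is therefore enough to analyse the exact quantities.

Lemma 2 shows that the three densities concentrate. For the marks, we use here that the probability of a realised mark is at least the uniform variable that generated it. By Lemma 1, it remains to bound the means.

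Since $(F')^2\le CF$, outside an exceptional set we have
$$|F(p^{\kappa,0}_e)-f(u_e)|\le C\big(\epsilon\sqrt{f(u_e)}+\epsilon^2\big)\,\mathbb 1(u_e\le K_0).$$
Bounding relative entropy by the chi-squared divergence, a mark costs at most
$$C\sigma(\epsilon^2+\epsilon^4/\sigma^2)\,\mathbb 1(u_e\le K_0)+C\sigma^3w(u_e).$$
The marks therefore contribute $O(\lambda^{4\tau}\sigma^3)$ to the rate.

Given the positions and colours, $X_e$ and its coins are independent of $(t^0_e,t^1_e,t^2_e)$, because these exponents use only the other three colours. Also, $Y_e$ is a sufficient statistic of $(Y^0_e,Y^1_e,Y^2_e)$ for $X_e$. So, when $p_e\ge\theta_0$, the conditional mean of the remaining density at $e$, plus $\beta$ times the distortion, is $\mathcal J(p_e,t_e)$. Here
$$\mathcal J(q,t)=h_2(q)-(1-q+x)\,h_2\Big(\frac x{1-q+x}\Big)+\beta x,\qquad x=q\exp(-t).$$

This function is smooth for $q\in[\theta_0,p(0)]$, and its derivative in $x$ is $\log\frac x{1-q+x}-\log\theta$. For $q\ge\theta$, it equals $\phi_\beta(q)$ at $t=\ell(q)$, with zero derivative in $t$. For $q\le\theta$, it equals $\phi_\beta(q)$ at $t=0$, with derivative $O(\theta-q)$. In the three cases of (9), the excess $\mathcal J-\phi_\beta$ is therefore $O(\nu^2+\epsilon^4)$, $O(\epsilon^2)$ and $O(\sigma^3)$ respectively.

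The middle case occupies a shell of volume $O(\epsilon)$. Non-exceptional pairs with $p_e<\theta_0$ have $t_e=0$ and no excess. Hence the rate $r$ and distortion $\Delta'$ of a unit satisfy
$$r+\beta\Delta'\le\int\phi_\beta(p)+C\lambda^{4\tau}\sigma^3 .$$

Finally, (9) gives
$$\Delta'=\Delta-\nu\int_{p>\theta}\frac{\theta(1-p)}{1-\theta}+O(\epsilon^2).$$
As $\epsilon^2\ll|\nu|$, the two signs of $\nu$ give distortions on either side of $\Delta$. Time-sharing between them and using (1), we obtain $R^*(\Delta)\le R(\Delta)+C\lambda^{-3/2+4\tau}$. Since $\tau$ can be taken arbitrarily small, the theorem follows. ∎

### D. Theorem 4

Let $p(r_1)=1/2$. At the water level $\theta=1/2-\eta$, the table in Section II gives $\Delta_{\max}-\Delta\asymp\eta^2$ and $R(\Delta)\asymp\eta^3$. This proves the first bound.

For the second, take codes of total rate $r$. Fix $\eta_0\le\min\{1/4,r_1/2\}$ such that $p\in[1/4,3/4]$ within distance $\eta_0$ of $r_1$. For $\eta\le\eta_0$ let $A_\eta=\{e:|u_e-r_1|\le\eta\}$. In this subsection, $I_e$ denotes the mutual information between $X_e$ and $M$ conditional on the value of $Z$ alone.

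**Lemma 7.** $\mathbb E\sum_{e\in A_\eta}I_e\le(C\sqrt\eta\,r+o(1))N.$

*Proof.* Let $S$ contain each node independently with probability $t=\sqrt\eta$. Let $A$ be the set of pairs in $A_\eta$ that avoid $S$. Let $\mathcal H$ be generated by $Z$, $S$, and the $X_e$ on all other pairs that avoid $S$.

Given $\mathcal H$ and $X_A$, the messages of the nodes outside $S$ depend on disjoint sets of links into $S$, so they are independent. Therefore
$$(1-t)^2\,\mathbb E\sum_{e\in A_\eta}I_e\le I(X_A;M|\mathcal H)\le t\sum_i\log|\mathcal M_i|+\sum_iI(X_A;M_i\,|\,\mathcal H,\ i\notin S).\tag{10}$$

Fix $i\notin S$ and $\zeta_i$. For $j\ne i$, consider the channel from $X_{ij}$ to
$$\big(M_i,\ S\setminus\{j\},\ (\zeta_a)_{a\ne j},\ (X_{ia})_{a\notin S\cup\{j\}}\big).$$
It depends neither on $\zeta_j$ nor on whether $j\in S$. Let $\iota_j(q)$ be its mutual information for a Bernoulli$(q)$ input. By concavity, $\iota_j(q)$ is within a factor of two of $\iota_j(1/2)$ for $q\in[1/4,3/4]$.

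By the chain rule and independence, the information term for $i$ in (10) is at most
$$\sum_j\mathbb E\big[\mathbb 1(\{i,j\}\in A_\eta)\,\iota_j(p_{ij})\big]\le C\eta s^d\sum_j\iota_j(1/2).$$
On the other hand, if $\zeta_i$ is further than $r_1+\eta_0$ from the boundary, the links into $S$ give
$$\log|\mathcal M_i|\ge t\sum_j\mathbb E\,\iota_j(p_{ij})\ge c\,t\,s^d\sum_j\iota_j(1/2).$$
Since $\iota_j\le1$, the nodes near the boundary contribute $o(N)$ in total. So the right side of (10) is at most $(t+C\eta/t)rN+o(N)$. ∎

Let $\pi_e=\mathbb P(X_e=1|M,Z)$. Pinsker's inequality gives $\mathbb E[(\pi_e-p_e)^2|Z]\le I_e$. Given $Z$, the error probability at $e$ falls below $\min\{p_e,1-p_e\}$ by at most
$$2\,\mathbb E\big[(|\pi_e-p_e|-|p_e-\tfrac12|)_+\,\big|\,Z\big]\le\min\Big\{\eta+\frac{I_e}\eta,\ \frac{I_e}{|p_e-1/2|}\Big\}.$$
Use the first bound on $A_\eta$. Use the second on the dyadic shells around it, where $|p_e-1/2|\ge c|u_e-r_1|$. Outside $A_{\eta_0}$, use the second bound together with $\mathbb E\sum_eI_e\le(r+o(1))N$. If the distortion is at most $\Delta_{\max}-\delta$, Lemma 7 gives
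$$\delta\le C\eta^2+Cr\sum_{k\ge0}(2^k\eta)^{-1/2}+Cr\le C\eta^2+Cr\,\eta^{-1/2}.$$
Taking $\eta$ to be a small multiple of $\sqrt\delta$ gives $r\ge c\,\delta^{5/4}$. ∎

## V. Conclusion

We have determined the rate-distortion region of the SRGG for a fixed number of encoders. For regular connection functions under Hamming or subgraph distortion, dividing the reports more finely costs nothing until the number of encoders reaches the order of the mean degree. From that point on, every code suffers a loss at every non-trivial distortion level.

Several questions remain open. The code of Theorem 3 relies on the fact that a link revealed by both encoders is no more informative than a link revealed by one. This has no evident analogue for Hamming distortion, where we have proved the lower bound of order $\lambda^{-3/2}$ but no matching upper bound. We also do not know the exact value of $R^*$ at finite $\lambda$, or whether the exponent $5/4$ in Theorem 4 is sharp. Our codes are not computationally efficient.
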